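\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\rc}{\rho_\mathrm{c}}
\newcommand{\ra}{\rho_\mathrm{a}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\imag}{Im}

\begin{document}
\begin{frontmatter}

\title{Spectral Limits on the Convergence Rate of Adaptive Control with a Static Update Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The static update law of indirect adaptive control is built from a Lyapunov matrix $P$ of the nominal error dynamics $\dot e=Ae$. We ask which convergence rate can be guaranteed, for all regressors bounded away from zero, when both $P$ and the gain are free. The best rate certified by the Lyapunov function $e^\top Pe$ is determined exactly, for any number of inputs below the order $n$, as a minimum over invariant subspaces. For a controllable single-input system with modal decay rates $\sigma_1\le\dots\le\sigma_n$, it equals $\min_{k\ge2}(\sigma_1+\dots+\sigma_k)/(k-1)$. The closed loop can be faster than this certificate. For controllable single-input systems with real poles, we show that the best actual rate equals $\tau^{-1}\ln\tr(\I_n-\tau A)^{-1}$ up to absolute constant factors, where $\tau$ solves $\tr\ee^{\tau A}=3/2$. Within this class, the largest ratio of the two optimal rates is of order $\ln n$. With complex poles, the ratio is unbounded already for $n=3$.
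\end{abstract}
\end{frontmatter}

\section{Introduction}
Lyapunov-based update laws are driven by the signal $B^\top Pe$, where $P$ solves a Lyapunov equation for the nominal error dynamics, see \cite{IS96}. \cite{KR24} observe that a proportional integral (PI) update law with $\sigma$-modification becomes static for one choice of its feedthrough. The resulting control has the form of nonlinear damping, compare \cite{KKK95}. Its ultimate bound can be made arbitrarily small by raising the gain, but the estimate of its convergence rate in \cite{KR24} saturates at a level that depends on $P$. That work gives a sufficient frequency-domain criterion for finding a $P$ for which the estimate increases with the gain at all. It does not ask how large the rate can be made, or whether the saturation belongs to the closed loop or only to the estimate.

Several related results are known. At high gain, the slow closed-loop poles approach the transfer zeros, and passification turns this into a Lyapunov estimate, see \cite{Fr03}. The real parts of the eigenvalues of a matrix are majorized by the eigenvalues of its symmetric part \citep{Fan50}, with a converse due to \cite{AH58}. \cite{HHS93} and \cite{LNP13} fix the symmetric part of a system matrix, optimize the skew part, and find the mean of the diagonal as the optimal decay rate. \cite{EY12} bound the decay rate of linear quadratic regulators, mainly for skew-Hermitian system matrices. \cite{SZ62} give sufficient conditions on poles and zeros for positive realness. Our problem requires knowing how far to the left the zeros of a positive real function with prescribed poles can be placed. We are not aware of earlier matching bounds for this question.

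This contribution optimizes the convergence rate over $P$ and the gain. Section~\ref{sec:sys} defines a certified and an actual rate, and Section~\ref{sec:zero} expresses both through the zero dynamics. Section~\ref{sec:cert} gives the exact optimum of the certified rate. Section~\ref{sec:act} determines the optimum of the actual rate, up to absolute constant factors, for every controllable single-input system with real poles. For this class, Section~\ref{sec:gap} shows that fast modes, which never lift the certified rate above the sum of the two slowest decay rates, improve the actual rate logarithmically. Section~\ref{sec:ex} treats the example of \cite{KR24} and a lightly damped plant.

\textit{Notations}. We write $\mathrm{S}^n$ for the real symmetric $n\times n$ matrices, $\I_n$ for the identity, $\|\cdot\|$ for the Euclidean and the spectral norm, and $\log$ for the principal logarithm. Subspaces are real. The decay rate $\sigma(X)$ of a square matrix is the least value of $-\re s$ over its eigenvalues $s$. The relation $x\asymp y$ means that $x/y$ lies between two positive constants. A strictly proper real rational function $f$ is strictly positive real (SPR) if it has no poles in $\re s\ge0$, $\re f(\jj\omega)>0$ for all $\omega\in\mathbb{R}$, and $\lim_{\omega\to\infty}\omega^2\re f(\jj\omega)>0$.

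\section{System and Assumptions}\label{sec:sys}
Let $A\in\mathbb{R}^{n\times n}$ be Hurwitz and let $B\in\mathbb{R}^{n\times m}$ have rank $m$ with $1\le m<n$. We study the error system
\begin{align}\label{eq:sys}
\dot e=Ae+B\big((W-\hat W)^\top\beta(e)+\eta\big)
\end{align}
with unknown constant weights $W\in\mathbb{R}^{n_\beta\times m}$ and the static update law
\begin{align}\label{eq:law}
\hat W=\alpha K_\mathrm{b}\,\beta(e)\,e^\top PB .
\end{align}
The matrix $0<K_\mathrm{b}\in\mathrm{S}^{n_\beta}$ is fixed. The design parameters are the gain $\alpha>0$ and the matrix $P$ from
\begin{align*}
\mathcal{P}=\big\{P\in\mathrm{S}^n:\ Q=-(A^\top P+PA)>0\big\}.
\end{align*}
Every $P\in\mathcal P$ is positive definite. For $m=1$, this is the closed loop of \cite{KR24}.

\begin{assum}\label{as:1}
The regressor $\beta:\mathbb{R}^n\to\mathbb{R}^{n_\beta}$ is continuous with $\chi(x)=\beta(x)^\top K_\mathrm{b}\beta(x)\ge1$ for all $x$. The signal $\eta$ is measurable with $\|\eta(t)\|\le\eta^\star$.
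\end{assum}

The transient analysis in \cite{KR24} also uses a positive lower bound on $\chi$. We have normalized it to one by scaling $K_\mathrm{b}$. Let $d=\|K_\mathrm{b}^{-1/2}W\|+\eta^\star$.

\begin{defn}
A number $\lambda>0$ is guaranteed by $P\in\mathcal P$ if there are $\alpha_0,C>0$ such that
\begin{align}\label{eq:guar}
\|e(t)\|\le C\big(\ee^{-\lambda t}\|e(0)\|+\alpha^{-1/2}d\big),\quad t\ge0,
\end{align}
for all $\alpha\ge\alpha_0$, all $W$, all $\beta,\eta$ satisfying Assumption~\ref{as:1} and all solutions of (\ref{eq:sys}), (\ref{eq:law}). The \emph{actual rate} $\ra(P)$ is the supremum of these $\lambda$. The \emph{certified rate} $\rc(P)$ is the supremum of all $\lambda$ for which
\begin{align*}
Q+2\phi\,PBB^\top P\ge2\lambda P\quad\text{for some }\phi\ge0 .
\end{align*}
The suprema over $P\in\mathcal P$ are denoted by $\ra^\star$ and $\rc^\star$.
\end{defn}

\begin{rem}
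The rate estimate for $\|e\|^2$ in \cite{KR24} is $c_\mathrm{e}=\lambda_{\min}(Q+\phi PBB^\top P)/\lambda_{\max}(P)$, with $\phi$ proportional to $\alpha$. Thus $c_\mathrm{e}\le2\rc(P)$, and $c_\mathrm{e}\to2\rc(P)$ as $\phi\to\infty$ in coordinates with $P=\I_n$. Hence $2\rc^\star$ is the supremum of that estimate over all $P$, gains and state coordinates.
\end{rem}

\section{Results}

\subsection{Reduction to the Zero Dynamics}\label{sec:zero}
Neither rate depends on the state coordinates. Given $P\in\mathcal P$, choose coordinates with
\begin{align}\label{eq:coord}
P=\I_n,\quad A=\begin{pmatrix}Z&A_{12}\\A_{21}&A_{22}\end{pmatrix},\quad B=\begin{pmatrix}0\\B_2\end{pmatrix},
\end{align}
where $B_2\in\mathbb{R}^{m\times m}$ is invertible. Let $a(s)=\det(s\I_n-A)$. For $m=1$, Cramer's rule gives
\begin{align}
H(s)&=B^\top P(s\I_n-A)^{-1}B\nonumber\\
&=B_2^2\det(s\I_{n-1}-Z)/a(s).\label{eq:H}
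\end{align}
The next lemma adapts the passification argument of \cite{Fr03} to the static update law.

\begin{lem}\label{lem:zero}
Every $P\in\mathcal P$ satisfies
\begin{gather}
\rc(P)=\min_{0\ne x\in\ker B^\top P}\frac{x^\top Qx}{2x^\top Px},\label{eq:rc}\\
0<\rc(P)\le\ra(P)=\sigma(Z)<\frac{-\tr A}{n-m}.\label{eq:chain}
\end{gather}
\end{lem}

\begin{pf}
Equation (\ref{eq:rc}) follows from Lemma~\ref{lem:finsler} in the Appendix. In the coordinates (\ref{eq:coord}), it gives $0<\rc(P)=\frac12\lambda_{\min}(-Z-Z^\top)\le\sigma(Z)$. Since $A+A^\top<0$, we have $\tr A_{22}<0$, so $(n-m)\sigma(Z)\le-\tr Z<-\tr A$.

Let $0<\lambda<\sigma(Z)$. Choose $R_1>0$ with $Z^\top R_1+R_1Z+2\lambda R_1<0$ and set $R=\mathrm{diag}(R_1,\I_m)$. Then $RB=B$, and Lemma~\ref{lem:finsler} provides $\phi>0$ with $A^\top R+RA+2\lambda R\le2\phi BB^\top$. Let $V=e^\top Re$ and $y=B^\top e$. Using $\|W^\top\beta+\eta\|\le d\sqrt\chi$ and $\chi\ge1$, we get for $\alpha\ge2\phi$
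\begin{align*}
\dot V&\le-2\lambda V+2(\phi-\alpha\chi)\|y\|^2+2d\sqrt\chi\|y\|\\
&\le-2\lambda V-\alpha\chi\|y\|^2+2d\sqrt\chi\|y\|\le-2\lambda V+d^2/\alpha .
\end{align*}
This excludes finite escape and implies (\ref{eq:guar}).

Conversely, let $\lambda$ be guaranteed. Take $W=0$, $\eta^\star=0$ and a constant $\beta$ with $\chi=1$. Then $\sigma(A-\alpha BB^\top P)\ge\lambda$ for all $\alpha\ge\alpha_0$. As $\alpha\to\infty$, the polynomial $\alpha^{-m}\det(s\I_n-A+\alpha BB^\top P)$ tends to $\det(B_2)^2\det(s\I_{n-m}-Z)$. By Hurwitz's theorem, each eigenvalue of $Z$ is a limit of closed-loop eigenvalues. Hence $\sigma(Z)\ge\lambda$.
\end{pf}

\subsection{Optimal Certified Rate}\label{sec:cert}

\begin{thm}\label{thm:cert}
The optimal certified rate is
\begin{align}\label{eq:cert}
\rc^\star=\min_{\mathcal S}\ \frac{-\tr\big(A^\top|_{\mathcal S}\big)}{\dim(\mathcal S\cap\ker B^\top)},
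\end{align}
where $\mathcal S$ ranges over the $A^\top$-invariant subspaces with $\mathcal S\cap\ker B^\top\ne\{0\}$. If $\mathcal S=\mathbb{R}^n$ attains the minimum, then $\ra^\star=\rc^\star=-\tr A/(n-m)$.
\end{thm}

\begin{pf}
Let the columns of $E$ be a basis of $\ker B^\top$. Substitute $X=P^{-1}$ and $x=X\xi$ in (\ref{eq:rc}). A matrix $X\in\mathrm S^n$ is the inverse of some $P\in\mathcal P$ with $\rc(P)>\lambda$ if and only if
\begin{equation}\label{eq:lmi}
\begin{gathered}
AX+XA^\top<0,\\
E^\top(AX+XA^\top+2\lambda X)E<0 .
\end{gathered}
\end{equation}
Suppose (\ref{eq:lmi}) holds and let $\mathcal S$ be as in the theorem. Choose a basis $\xi_1,\dots,\xi_k$ of $\mathcal S$ that is orthonormal for the inner product $\xi^\top X\xi'$ and whose first $r$ elements span $\mathcal S\cap\ker B^\top$. Then
\begin{align*}
\tr\big(A^\top|_{\mathcal S}\big)=\sum_{i=1}^k\xi_i^\top XA^\top\xi_i<-r\lambda,
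\end{align*}
because the first $r$ terms are below $-\lambda$ and the others are negative. So $\rc^\star$ does not exceed any ratio in (\ref{eq:cert}).

Now set $\lambda=\rc^\star$, which is positive and finite by (\ref{eq:chain}). Then (\ref{eq:lmi}) has no solution. The pairs of left-hand sides of (\ref{eq:lmi}) therefore form a linear subspace that misses the open cone of pairs of negative definite matrices. Separation yields $Y_1,Y_2\ge0$, not both zero, such that $(Y_1,Y_2)$ is orthogonal to this subspace. With $\Xi=EY_2E^\top$ and $Y=Y_1+\Xi\ne0$, this reads
\begin{align}\label{eq:dual}
A^\top Y+YA+2\lambda\Xi=0,\qquad0\le\Xi\le Y .
\end{align}
If $Yx=0$, then $\Xi x=0$ and thus $YAx=0$. Hence $\ker Y$ is $A$-invariant, and the range $\mathcal S$ of $Y$ is $A^\top$-invariant. Write $Y=LL^\top$ with $L$ of full column rank. Then $A^\top L=L\tilde A$ and $\Xi=L\tilde\Xi L^\top$, where $\tilde A$ represents $A^\top|_{\mathcal S}$ and $0\le\tilde\Xi\le\I$. Equation (\ref{eq:dual}) becomes $\tilde A+\tilde A^\top+2\lambda\tilde\Xi=0$. The range of $\Xi$ lies in $\mathcal S\cap\ker B^\top$, so
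\begin{align*}
0<-\tr\tilde A=\lambda\tr\tilde\Xi\le\lambda\operatorname{rank}\Xi\le\lambda\dim(\mathcal S\cap\ker B^\top).
\end{align*}
This proves (\ref{eq:cert}). The last claim follows from (\ref{eq:chain}).
\end{pf}

Each ratio in (\ref{eq:cert}) is at least $\sigma(A)$. Equality requires that $\mathcal S\subset\ker B^\top$ and that all eigenvalues on $\mathcal S$ have real part $-\sigma(A)$. Thus $\rc^\star$ exceeds the nominal rate $\sigma(A)$ if and only if none of the slowest modes is uncontrollable.

\begin{cor}\label{cor:si}
Let $m=1$ and $(A,B)$ be controllable. Let $-\sigma_1\ge\dots\ge-\sigma_n$ be the real parts of the eigenvalues of $A$, counted with multiplicity. Then
\begin{align}\label{eq:si}
\sigma_2<\rc^\star=\min_{2\le k\le n}\frac{\sigma_1+\dots+\sigma_k}{k-1}\le\sigma_1+\sigma_2 .
\end{align}
If $(n-1)\sigma_n\le-\tr A$, then $\ra^\star=\rc^\star=-\tr A/(n-1)$. This holds in particular for $n=2$.
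\end{cor}

\begin{pf}
Let $\theta_k$ be the $k$th ratio in (\ref{eq:si}). Clearly $\theta_k>\sigma_2$ and $\theta_2=\sigma_1+\sigma_2$. By controllability, no nonzero $A^\top$-invariant subspace lies in $\ker B^\top$. If $\dim\mathcal S=k$, the denominator in (\ref{eq:cert}) is therefore $k-1$, and the ratio is at least $\theta_k$.

Let $k$ be the largest minimizer of $\theta_k$. For $l\ge3$, the number $\theta_l$ is a convex combination of $\theta_{l-1}$ and $\sigma_l$ with positive weights. Hence $\sigma_k\le\theta_k$, and $\theta_k<\sigma_{k+1}$ if $k<n$. The $k$ slowest eigenvalues thus define a real spectral subspace of $A^\top$, which attains $\theta_k$.

Finally, $\sigma_n\le\theta_n$ implies $\sigma_1+\dots+\sigma_k\ge(n-1)\theta_n-(n-k)\theta_n$ for every $k$. Then $\theta_n$ is minimal, and the last claim of Theorem~\ref{thm:cert} applies.
\end{pf}

The upper bound for $\rc^\star$ in Theorem~\ref{thm:cert} is the trace argument behind the majorization of \cite{Fan50}. The dual argument shows that, for a given pair $(A,B)$, there is no other obstruction.

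\subsection{Optimal Actual Rate for Real Poles}\label{sec:act}
For widely spread poles, the bounds in (\ref{eq:chain}) are far apart. The next result closes this gap up to absolute constant factors.

\begin{thm}\label{thm:act}
Let $m=1$, let $(A,B)$ be controllable, and let $A$ have real eigenvalues $-p_1\ge\dots\ge-p_n$. Define $\tau>0$ and $N$ by
\begin{align*}
\sum_{i=1}^n\ee^{-\tau p_i}=\frac32,\qquad N=\sum_{i=1}^n\frac1{1+\tau p_i}.
\end{align*}
Then $3/2\le N\le n$ and
\begin{align}\label{eq:act}
\frac{\ln N}{200\,\tau}\le\ra^\star\le\frac{41\ln(40N)}{\tau}.
\end{align}
The upper bound also holds for $\sigma(A-\kappa BB^\top P)$, for all $P\in\mathcal P$ and all $\kappa\ge0$.
\end{thm}

Since $N\ge3/2$, the two bounds differ by at most an absolute factor. The last statement shows that tuning a finite gain to a known constant regressor does not change the order of the optimal rate.

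\begin{pf}
The bounds on $N$ follow from $\ee^{-x}\le(1+x)^{-1}\le1$. Multiplying $A$ by a positive number leaves $\mathcal P$ and $N$ unchanged and scales the rates and $1/\tau$ alike. We may therefore normalize $\tau$.

\emph{Upper bound.} Let $\tau=41/20$. By the proof of Lemma~\ref{lem:zero}, it suffices to bound $\lambda=\sigma(A-\kappa BB^\top P)$. The closed-loop polynomial $c=a\,(1+\kappa H)$ is Hurwitz, since $e^\top Pe$ is a strict Lyapunov function. Let $-z_1,\dots,-z_n$ be its zeros, so that $\re z_i\ge\lambda$. With $G=(\jj\omega\I_n-A)^{-1}B$, we have $2\re H(\jj\omega)=\bar G^\top QG\ge0$. Hence Lemma~\ref{lem:phase} in the Appendix applies.

First take $\Phi(z)=(1+z)^{-1}$. Its real part on the imaginary axis has variation one on $[0,\infty)$. Thus
\begin{align}\label{eq:up1}
\sum_i\re\frac1{1+z_i}\le1+\sum_i\frac1{1+p_i}\le1+\tau N\le2.8N .
\end{align}
Next take $\Phi(z)=\ee^{-z/20}(1+z)^{-2}$. The real part of $(1+\jj\omega)^{-2}$ falls from $1$ to $-1/8$ and then rises to $0$, so its variation on $[0,\infty)$ is $5/4$. The variation of $(\ee^{-\jj\omega/20}-1)(1+\jj\omega)^{-2}$ is at most
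\begin{align*}
\frac1{20}\int_0^\infty\!\Big(\frac1{1+\omega^2}+\frac{2\omega}{(1+\omega^2)^{3/2}}\Big)\mathrm d\omega=\frac{\pi+4}{40}<0.18 .
\end{align*}
Moreover, $\Phi(p_i)\ge\ee^{-\tau p_i}$. Lemma~\ref{lem:phase} therefore gives $\sum_i|\Phi(z_i)|\ge1.5-1.43=0.07$. On the other hand, $|\Phi(z_i)|\le\ee^{-\lambda/20}\re(1+z_i)^{-1}$. With (\ref{eq:up1}) we obtain $\ee^{\lambda/20}\le40N$, that is, $\lambda\tau\le41\ln(40N)$.

\emph{Lower bound.} Let $\tau=1$, $\lambda=(\ln N)/200$ and $q_2=(p_1+p_2)/2$. Convexity gives $2\ee^{-q_2}\le3/2$, so
\begin{align}\label{eq:p2}
p_2\ge q_2\ge\ln(4/3)>1/4 .
\end{align}
Since $\ra^\star\ge\rc^\star>p_2$ by Corollary~\ref{cor:si}, we may assume $\lambda>p_2$. In particular, $N>\ee^{50}$. We construct a monic real polynomial $b$ of degree $n-1$ without zeros in $\re s\ge-\lambda$ such that $b/a$ is SPR. Lemma~\ref{lem:mky} in the Appendix, (\ref{eq:H}) and (\ref{eq:chain}) then yield $\ra^\star>\lambda$.

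We start from the SPR function
\begin{align*}
f_0(s)=\frac12\Big(\frac1{s+p_1}+\frac1{s+p_2}\Big)=\frac{s+q_2}{(s+p_1)(s+p_2)} .
\end{align*}
Written over the denominator $a$, its numerator has the zeros $-q_2,-p_3,\dots,-p_n$. We move the slow ones to $-2\lambda$ and use the fast poles to undo the change of phase.

\emph{Step 1: slow zeros.} Let $k\ge2$ be the number of $p_i\le2\lambda$, and put $q_i=p_i$ for $3\le i\le k$. Let $\nu(q)$ count the $i\in\{2,\dots,k\}$ with $q_i\le q$. Since $p_1\le q_2$,
\begin{align}\label{eq:nu}
\nu(q)\le\#\{i:p_i\le q\}\le\tfrac32\ee^{q}.
\end{align}
Moving the slow zeros multiplies $f_0$ by $\ee^{\ell}$, where
\begin{align*}
\ell(s)=\sum_{i=2}^k\log\frac{s+2\lambda}{s+q_i}=\int_{q_2}^{2\lambda}\frac{\nu(q)}{s+q}\,\mathrm dq
\end{align*}
for $\re s>-1/4$.

\emph{Step 2: groups of fast poles.} By (\ref{eq:nu}), $k\le\frac32N^{1/100}\le N/2$. Hence $\sum_{i>k}1/p_i\ge N-k\ge N/2$, and every term of this sum is below $2$. We can thus select greedily $M=\lfloor N/108\rfloor$ disjoint sets $I_1,\dots,I_M\subset\{k+1,\dots,n\}$ with $52\le\sum_{i\in I_\mu}1/p_i\le54$. From $N=\ee^{200\lambda}$ and $\lambda>1/4$,
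\begin{align}\label{eq:M}
M\ge\ee^{22.5}\,\ee^{110\lambda}/109\ge10^7\ee^{110\lambda}.
\end{align}
Let $D_\mu(s)=\prod_{i\in I_\mu}(1+s/p_i)^{-1}$. Such products serve as rational substitutes for a delay, as in \cite{HW55}. We have $\ee^{-2y}\le1-y$ for $0\le y\le1/2$, and $1-y\le\ee^{-y}$. Therefore
\begin{align}
|D_\mu(s)|&\le\ee^{108x}&&(\re s\ge-x,\ 0\le x\le\lambda),\label{eq:D1}\\
0<1/D_\mu(-q)&\le\ee^{-52q}&&(0\le q\le2\lambda),\label{eq:D2}
\end{align}
and (\ref{eq:D1}) also holds for every subproduct of $D_\mu$.

\emph{Step 3: the numerator.} Define
\begin{align*}
h_\mu(s)=\int_{q_2}^{2\lambda}\nu(q)\,\frac{1-D_\mu(s)/D_\mu(-q)}{s+q}\,\mathrm dq .
\end{align*}
The fraction is a Newton interpolant of $1/(s+q)$. By telescoping, it equals
\begin{align*}
\sum_{i\in I_\mu}\frac1{s+p_i}\prod_{l\in I_\mu,\,l<i}\frac{1-q/p_l}{1+s/p_l}.
\end{align*}
So $h_\mu$ is a real, strictly proper rational function with denominator $\prod_{i\in I_\mu}(s+p_i)$. For $\re s\ge-\lambda$, the $i$th term has modulus at most $\ee^{108\lambda}/p_i$. With (\ref{eq:nu}) and (\ref{eq:M}),
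\begin{align}\label{eq:h}
|h_\mu(s)|\le81\ee^{110\lambda}\le M/2\qquad(\re s\ge-\lambda).
\end{align}
As the sets $I_\mu$ are disjoint,
\begin{align*}
b(s)=(s+2\lambda)^{k-1}\prod_{i>k}(s+p_i)\prod_{\mu=1}^M\Big(1-\frac{h_\mu(s)}M\Big)
\end{align*}
is a monic real polynomial of degree $n-1$. By (\ref{eq:h}), it has no zeros in $\re s\ge-\lambda$. Further, $b/a=f_0\ee^{w}$, where
\begin{align*}
w=\sum_{\mu=1}^M\Big[\frac{\ell-h_\mu}M+\frac{h_\mu}M+\log\Big(1-\frac{h_\mu}M\Big)\Big]
\end{align*}
is holomorphic in $\re s>-1/4$ and real on the real axis.

\emph{Step 4: size of $w$.} Let $\re s\ge-1/16$ and $q\ge1/4$. Then $|s+1|\le5|s+q|$. This is clear for $q\ge1$, and otherwise follows from $|1-q|\le3/4\le4|s+q|$. Also, (\ref{eq:D1}) gives $|D_\mu(s)|\le\ee^{27/4}\le\ee^{27q}$. With (\ref{eq:nu}) and (\ref{eq:D2}),
\begin{align*}
|s+1|\,|\ell-h_\mu|&\le\tfrac{15}2\int_{q_2}^\infty\ee^{-24q}\,\mathrm dq=\tfrac5{16}\ee^{-24q_2},\\
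|s+1|\,|h_\mu|&\le\tfrac{15}2\ee^{2\lambda}+\tfrac5{16}\le8\ee^{2\lambda}.
\end{align*}
Using $|y+\log(1-y)|\le|y|^2$ for $|y|\le1/2$, and $|s+1|\ge15/16$, we get
\begin{align}\label{eq:w}
|s+1|\,|w(s)|\le\varepsilon:=\tfrac5{16}\ee^{-24q_2}+70\ee^{4\lambda}/M .
\end{align}
Since $p_2\le2q_2$, $q_2>1/4$ and $p_2<\lambda$, (\ref{eq:M}) yields
\begin{align}\label{eq:eps}
p_2\varepsilon\le\tfrac5{32}\ee^{-6}+10^{-5}<10^{-3}.
\end{align}

\emph{Step 5: phase margin.} Cauchy's estimate on discs of radius $1/16$ and (\ref{eq:w}) give $|w'(\jj\omega)|\le18\varepsilon$. As $w(0)$ is real, we have for $\omega>0$
\begin{align*}
|\imag w(\jj\omega)|\le\min\Big\{18\varepsilon\omega,\frac\varepsilon\omega\Big\}\le\frac{19\varepsilon\omega}{1+\omega^2}.
\end{align*}
From $\re f_0(\jj\omega)\ge\frac12p_2/(p_2^2+\omega^2)$, $|f_0(\jj\omega)|\le1/\omega$ and $p_2>1/4$ we obtain
\begin{align*}
\frac\pi2-|\arg f_0(\jj\omega)|\ge\frac{\re f_0(\jj\omega)}{|f_0(\jj\omega)|}\ge\frac{\omega}{32p_2(1+\omega^2)} .
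\end{align*}
Together with (\ref{eq:eps}), this shows that $f=b/a$ satisfies
\begin{align*}
\frac\pi2-|\arg f(\jj\omega)|\ge\frac{\omega}{100p_2(1+\omega^2)} .
\end{align*}
Finally, $f(0)>0$ and $\omega|f(\jj\omega)|\to1$. Hence $f$ is SPR.
\end{pf}

\begin{rem}
Restoring the integration does not remove the limit set by the zeros. For $m=1$ and a constant regressor $\theta\beta_0$ with $\beta_0\ne0$, the PI update law of \cite{KR24} has the return difference $1+\theta^2FH$ with $F(s)=\beta_0^\top(s\I+\Gamma\Sigma)^{-1}(sK+\Gamma)\beta_0$. Here $F(0)=\beta_0^\top\Sigma^{-1}\beta_0>0$. As in Lemma~\ref{lem:zero}, closed-loop eigenvalues approach those of $Z$ as $\theta\to\infty$. No decay rate above $\ra(P)$ can therefore hold for the closed-loop state uniformly in the regressor.
\end{rem}

\subsection{Effect of Fast Modes}\label{sec:gap}

\begin{cor}\label{cor:gap}
Consider controllable single-input systems with real poles.
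\begin{enumerate}
\item[(i)] The supremum of $\ra^\star/\rc^\star$ over all such systems of order $n$ is $\asymp\ln n$, with absolute constants.
\item[(ii)] Fix a sequence $0<p_1\le p_2\le\dots$ with $\sum_i\ee^{-tp_i}<\infty$ for some $t>0$. For systems with poles $-p_1,\dots,-p_n$, we have $\rc^\star\le p_1+p_2$ and
\begin{align*}
\ra^\star\asymp\ln\Big(2+\sum_{i=1}^n\frac1{p_i}\Big),
\end{align*}
with constants that depend on the sequence but not on $n$. In particular, $\ra^\star\to\infty$ as $n\to\infty$ if and only if $\sum_i1/p_i=\infty$.
\end{enumerate}
\end{cor}

\begin{pf}
(i) By (\ref{eq:si}) and (\ref{eq:p2}), $\rc^\star>1/(4\tau)$. Hence (\ref{eq:act}) gives $1\le\ra^\star/\rc^\star\le164\ln(40n)$. For $n\ge3$, take $p_1=p_2=\ln2$ and $p_3=\dots=p_n=\ln(2n-4)$. Then $\tau=1$, $\rc^\star\le2\ln2$ and $N\ge(n-2)/(1+\ln(2n-4))$. The lower bound in (\ref{eq:act}) completes the argument.

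(ii) The number $\tau$ increases with $n$. It is bounded because $\sum_i\ee^{-tp_i}\to0$ as $t\to\infty$. Thus $\tau\asymp1$ and $N\asymp2+\sum_{i\le n}1/p_i$. Apply (\ref{eq:act}) with $N\ge3/2$, and (\ref{eq:si}).
\end{pf}

For the poles $-1,-2,\dots,-n$, the certified rate is $\rc^\star=3$ for every $n\ge2$, whereas $\ra^\star$ grows like $\ln\ln n$. For the poles $-1,-4,\dots,-n^2$, the actual rate stays bounded. In both cases, the trace bound in (\ref{eq:chain}) grows polynomially.

\section{Illustrative Examples}\label{sec:ex}

\subsection{Second Order Plant}
The example of \cite{KR24} is
\begin{align*}
A=\begin{pmatrix}0&1\\-1&-\sqrt2\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},
\end{align*}
with nominal rate $\sigma(A)=1/\sqrt2$. There, $P$ is selected with $PB=(1\ \ \sqrt2)^\top$, so that $c_\mathrm{e}$ increases with the gain. The numerator of $H$ is then $\sqrt2s+1$. By Lemma~\ref{lem:zero}, $\ra(P)=1/\sqrt2$, which is just the nominal rate.

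Corollary~\ref{cor:si} gives $\ra^\star=\rc^\star=\sqrt2$. For $0<z<\sqrt2$, take
\begin{align*}
P=\begin{pmatrix}1+\sqrt2z&z\\z&1\end{pmatrix},\qquad Q=2\begin{pmatrix}z&0\\0&\sqrt2-z\end{pmatrix}.
\end{align*}
The numerator of $H$ is now $s+z$, so $\ra(P)=\rc(P)=z$. The guaranteed rate can thus be brought arbitrarily close to twice the nominal rate, and no further.

\subsection{Lightly Damped Third Order Plant}
Let $m=1$, let $(A,B)$ be controllable, and let $a(s)=(s^2+2\delta s+2)(s+4-2\delta)$ with $0<\delta<1$. Corollary~\ref{cor:si} gives $\rc^\star=2\delta$. The function
\begin{align*}
\frac s{s^2+2\delta s+2}+\frac1{s+4-2\delta}=\frac{2(s+1)^2}{a(s)}
\end{align*}
is SPR, since its first term is stable with nonnegative real part on the imaginary axis and its second term is SPR. Lemmas~\ref{lem:mky} and~\ref{lem:zero} yield $\ra^\star\ge1$. Hence $\ra^\star/\rc^\star$ is unbounded as $\delta\to0$. The example also shows that Theorem~\ref{thm:act} does not extend to complex poles by using their real parts, because its upper bound would then be $O(\delta)$.

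\section{Conclusion}
For regressors bounded away from zero, the saturation of the convergence rate under the static update law is a property of the closed loop, and no choice of $P$ removes it. The best rate certified by $e^\top Pe$ is given exactly by (\ref{eq:cert}). For controllable single-input systems with real poles, the best actual rate is given by (\ref{eq:act}) up to absolute constant factors, and it exceeds the certified rate by a factor of order $\ln n$ in the worst case.

We have not optimized the constants in (\ref{eq:act}), nor estimated the prefactor and the gain needed to approach the optimal rates. For complex poles or several inputs, we determine $\ra^\star$ only when $\mathbb{R}^n$ attains the minimum in (\ref{eq:cert}). Otherwise we have only $\rc^\star\le\ra^\star\le-\tr A/(n-m)$, and the order of $\ra^\star$ remains open.

\appendix
\section*{Appendix}
The first lemma is Finsler's lemma, see \cite{BEFB94}. The second is the Meyer--Kalman--Yakubovich lemma, see Section~3.5 of \cite{IS96}, applied to the vector $v$ with $b(s)/a(s)=v^\top(s\I_n-A)^{-1}B$. This vector exists by controllability.

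\begin{lem}\label{lem:finsler}
If $X\in\mathrm S^n$ is positive definite on the kernel of a matrix $L$, then $X+\phi L^\top L>0$ for all large $\phi$.
\end{lem}

\begin{lem}\label{lem:mky}
Let $m=1$, let $(A,B)$ be controllable, and let $b$ be a real polynomial of degree $n-1$ such that $b/a$ is SPR. Then there is $P\in\mathcal P$ with $H=b/a$.
\end{lem}

\begin{lem}\label{lem:phase}
Let $a$ and $c$ be real Hurwitz polynomials of degree $n$ with zeros $-p_i$ and $-z_i$, and let $\re(c/a)(\jj\omega)>0$ for all $\omega\in\mathbb{R}$. Let $\Phi$ be holomorphic near and bounded on $\re z\ge0$, and real on $[0,\infty)$. Suppose that $u(\omega)=\re\Phi(\jj\omega)$ tends to zero as $\omega\to\infty$. Then
\begin{align*}
\Big|\sum_{i=1}^n\re\big(\Phi(p_i)-\Phi(z_i)\big)\Big|\le\int_0^\infty|u'(\omega)|\,\mathrm d\omega .
\end{align*}
\end{lem}

\begin{pf}
The phase $\psi(\omega)=\arg(a/c)(\jj\omega)$ satisfies $|\psi|<\pi/2$ and
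\begin{align*}
\psi'(\omega)=\sum_{i=1}^n\Big(\re\frac1{\jj\omega+p_i}-\re\frac1{\jj\omega+z_i}\Big).
\end{align*}
The function $\pi^{-1}\re(\jj\omega+z)^{-1}$ is the Poisson kernel of the right half-plane at $\bar z$, and $\re\Phi(\bar z)=\re\Phi(z)$. The sum in the claim therefore equals
\begin{align*}
\frac1\pi\int_{\mathbb{R}}\psi'u\,\mathrm d\omega=-\frac1\pi\int_{\mathbb{R}}\psi u'\,\mathrm d\omega .
\end{align*}
The bound follows because $u$ is even.
\end{pf}

\begin{thebibliography}{99}
\bibitem[Amir-Mo\'ez and Horn(1958)]{AH58}
Amir-Mo\'ez, A.R. and Horn, A. (1958). Singular values of a matrix. \emph{American Mathematical Monthly}, 65.
\bibitem[Boyd et~al.(1994)]{BEFB94}
Boyd, S., El~Ghaoui, L., Feron, E., and Balakrishnan, V. (1994). \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM.
\bibitem[Est\'evez and Yakubovich(2012)]{EY12}
Est\'evez, D. and Yakubovich, D.V. (2012). Decay rate estimations for linear quadratic optimal regulators. arXiv:1201.1786.
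\bibitem[Fan(1950)]{Fan50}
Fan, K. (1950). On a theorem of Weyl concerning eigenvalues of linear transformations II. \emph{Proceedings of the National Academy of Sciences}, 36.
\bibitem[Fradkov(2003)]{Fr03}
Fradkov, A.L. (2003). Passification of non-square linear systems and feedback Yakubovich--Kalman--Popov lemma. \emph{European Journal of Control}, 9.
\bibitem[Hirschman and Widder(1955)]{HW55}
Hirschman, I.I. and Widder, D.V. (1955). \emph{The Convolution Transform}. Princeton University Press.
\bibitem[Hwang et~al.(1993)]{HHS93}
Hwang, C.R., Hwang-Ma, S.Y., and Sheu, S.J. (1993). Accelerating Gaussian diffusions. \emph{Annals of Applied Probability}, 3.
\bibitem[Ioannou and Sun(1996)]{IS96}
Ioannou, P.A. and Sun, J. (1996). \emph{Robust Adaptive Control}. Prentice Hall.
\bibitem[Kaufmann and Reger(2024)]{KR24}
Kaufmann, T. and Reger, J. (2024). Indirect adaptive control using a static update law. arXiv:2412.10102.
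\bibitem[Krsti\'c et~al.(1995)]{KKK95}
Krsti\'c, M., Kanellakopoulos, I., and Kokotovi\'c, P. (1995). \emph{Nonlinear and Adaptive Control Design}. Wiley.
\bibitem[Leli\`evre et~al.(2013)]{LNP13}
Leli\`evre, T., Nier, F., and Pavliotis, G.A. (2013). Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. \emph{Journal of Statistical Physics}, 152.
\bibitem[Steiglitz and Zemanian(1962)]{SZ62}
Steiglitz, K. and Zemanian, A.H. (1962). Sufficient conditions on pole and zero locations for rational positive-real functions. \emph{IRE Transactions on Circuit Theory}, 9.
\end{thebibliography}

\end{document}
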